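# BEYOND LAPLACE IN TWO STEPS: A SHORT PROOF THAT LAPLACIAN SMOOTHING IS STRICTLY SUBOPTIMAL UNDER A STATIONARITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper proved that Laplacian smoothing is strictly suboptimal, for any number of states, when a random Markov chain has a prescribed stationary distribution. Its proof uses a likelihood-ratio ordering for two states and posterior concentration on a polytope for three or more. We replace both arguments by one comparison. A stationary process repeats its current symbol with the same probability at the first and second transitions, whereas Laplacian smoothing makes the second repetition more likely. The proof takes a few lines, has no case distinction, and allows any prior. It covers every horizon $T\ge2$, and the statement can fail for $T=1$. The same comparison gives an explicit margin and settles the higher-order case that was left open. We also give short proofs of three companion results, on within-row readouts, readout width and hidden switching. The width bound becomes exact.

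## 1 INTRODUCTION

When the rows of a transition kernel are drawn independently from a symmetric Dirichlet distribution, the best next-symbol predictor is Laplacian smoothing. Bondaschi et al. (2026) showed that one layer of Mamba can represent this predictor, and observed that training finds it. Anonymous (2027), cited below as BL, considered kernels that must preserve a given distribution $\pi^*$. Their Theorem 1 states that Laplacian smoothing is then strictly worse than the Bayes predictor. This result establishes the estimation gap that BL go on to study, and we take it as their main theorem.

The proof in BL has two parts. For two states, it derives the posterior and shows by a strict likelihood-ratio inequality that the posterior mean is monotone in one count. For more states, it maximizes the likelihood of a two-cycle over the constraint polytope and locates the near-maximizers. It then shows that the posterior concentrates on them as the cycle is repeated. The resulting horizon is not explicit.

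No posterior needs to be examined. If Laplacian smoothing were optimal, its predictions would be the true conditional probabilities of the data. Its first two predictions are already incompatible with stationarity. Our results are the following.

- **A two-step proof of strict suboptimality (Section 3.1, Theorem 1).** We compare $\mathbb P(X_2=X_1)$ with $\mathbb P(X_3=X_2)$. The only outside fact used is Gibbs' inequality.
- **An explicit margin at every order (Section 3.2, Proposition 1).** The comparison extends to all orders and all numbers of states. BL proved the higher-order statement only for two states.
- **Short proofs of the readout bounds (Section 4, Theorems 2 and 3).** Two transitions also rule out every within-row readout. The all-zeros sequence raises the width lower bound from $(T+2)/4$ to $\lceil (T+1)/2\rceil$, which matches the construction in BL.
- **A uniform statistical limit (Section 5, Theorem 4).** A classical conditioning argument gives a positive residual loss that does not depend on time.

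The proof of the main theorem consists of Appendices A.0 and A.1 and uses none of the other results.

**Related work.** The closest work is BL, which contains the only earlier proof of Theorem 1 that we know. Sampling from Laplacian smoothing produces a directed edge-reinforced random walk, or equivalently a walk in a Dirichlet environment (Enriquez & Sabot, 2002; Sabot & Tournier, 2017). Our proof amounts to observing that this walk is not stationary. That elementary fact may be folklore, but we have not found it applied to this problem.

The general theory of mixtures of Markov chains offers another route. The law of a recurrent mixture determines its mixing measure (Diaconis & Freedman, 1980). Prediction from the current row's counts is tied to independence of the rows (Zabell, 1995; Fortini & Petrone, 2017, Corollary 1). These characterizations involve histories of all lengths and give no horizon, and we do not use them. The polynomial in our width proof is borrowed from the classical argument that an $L$-point quadrature rule cannot be exact in degree $2L$. The argument of Section 5 is due to Birch (1962).

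## 2 PROBLEM SETUP

### 2.1 Constrained Markov chains

**State process.** Let $\mathcal X=\{0,\dots,n-1\}$ with $n\ge2$. Fix a distribution $\pi^*$ on $\mathcal X$, and write
$$\mathcal C(\pi^*)=\{P\text{ row-stochastic}:\pi^*P=\pi^*\}.$$
A kernel $P$ is drawn from a prior on $\mathcal C(\pi^*)$. Independently of it, $X_1\sim\pi^*$. Given $P$, the sequence $X_1,X_2,\dots$ is a Markov chain with kernel $P$.

BL work under two assumptions, which we record for comparison.

- (A1) Every entry of $\pi^*$ is positive.
- (A2) The smoothing parameter $\beta$ is positive, and the prior has a positive density on the relative interior of $\mathcal C(\pi^*)$.

### 2.2 Prediction model

A predictor $f$ maps each history $x_1^t$ to a distribution $f_t(\cdot\mid x_1^t)$ on $\mathcal X$. With natural logarithms, its loss at horizon $T$ is
$$\mathcal L(f)=\frac1T\sum_{t=1}^T\mathbb E\big[-\log f_t(X_{t+1}\mid X_1^t)\big].$$
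Probabilities and expectations average over both the kernel and the sequence. The constrained Bayes predictor is $f_t^*(j\mid x_1^t)=\mathbb P(X_{t+1}=j\mid X_1^t=x_1^t)$.

**Laplacian smoothing.** Let $n_{ij}$ count the transitions $i\to j$ in $x_1^t$. When $x_t=i$, the add-$\beta$ predictor is
$$f_\beta(j\mid x_1^t)=\frac{n_{ij}+\beta}{\sum_{j'}n_{ij'}+n\beta}.$$

## 3 ESTIMATION GAP FROM TWO TRANSITIONS

### 3.1 Strict suboptimality

**Theorem 1 (Strict suboptimality of add-$\beta$ for every constrained prior).** *Let $n\ge2$, $\beta>0$ and $T\ge2$. For every $\pi^*$ and every prior on $\mathcal C(\pi^*)$,*
$$\mathcal L(f_\beta)-\mathcal L(f^*)>0.$$

**Remark.** This contains Theorem 1 of BL. It dispenses with (A1), the density condition in (A2), and the hypothesis that the constraint is active. Appendix A.1 contains the proof.

**The horizon.** BL state no condition on $T$. Their two-state argument needs $T\ge5$, and their general argument needs $T\ge 2R+2$ for a sufficiently large number $R$ of round trips. Some condition is necessary. For $T=1$ the Bayes prediction at state $i$ is $\mathbb E[P_{i\cdot}]$. Under (A1), the gap therefore vanishes exactly when every row of $\mathbb E[P]$ is uniform. This happens in BL's own model with $n=2$, $\pi^*=(1/2,1/2)$ and $P_{01}=P_{10}\sim\mathrm{Beta}(\beta,\beta)$. Thus the condition $T\ge2$ cannot be removed.

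### 3.2 Explicit margin and higher orders

At order $k$, add-$\beta$ is given by the same formula with the last $k$ symbols in place of the current state. A predictor receives $X_1^k$, and its loss is averaged over the next $T$ symbols. As before, $f^*$ is the true conditional distribution of the next symbol.

**Proposition 1 (Margin for any stationary source and any order).** *Let $(X_t)$ be a stationary process on $n\ge2$ symbols. Let $k\ge1$, $\beta>0$ and $T\ge2$, and put $\sigma=\mathbb P(X_1=\dots=X_k)$, so that $\sigma=1$ for $k=1$. Then order-$k$ add-$\beta$ satisfies*
$$\mathcal L(f_\beta)-\mathcal L(f^*)\ \ge\ \frac1{2T}\left(\frac{\sigma\,(n-1)}{n^2(1+n\beta)}\right)^2.$$

**Remark.** Suppose that random order-$k$ kernels share a strictly positive stationary context distribution $\mu^*$, and start the chain from $\mu^*$. The mixture is stationary and has $\sigma=\sum_i\mu^*(i,\dots,i)>0$. This settles the case $n\ge3$, $k\ge2$, which BL leave open after their Corollary B.2. See Appendix A.2 for the proof.

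## 4 LIMITS OF THE READOUT

### 4.1 Within-row readouts

BL reuse their long argument to exclude a larger class of predictors. Let $\mathcal F_1$ consist of the predictors whose only inputs are the current state $i$ and the counts $(n_{ij})_{j\in\mathcal X}$. The position $t$ is not an input. Two transitions suffice for this class too.

**Theorem 2 (Strict suboptimality of within-row readouts).** *Let $T\ge2$, and suppose that some state $i$ has $\pi_i^*>0$ and $\operatorname{Var}(P_{ii})>0$. Then $\mathcal L(f)>\mathcal L(f^*)$ for every $f\in\mathcal F_1$. Under (A1) and (A2), every state $i$ has these two properties.*

**Remark.** Applied to the best member of $\mathcal F_1$, this gives the strict inequality in Theorem 4 of BL. Appendix A.3 contains the proof.

### 4.2 Exact width

Let $n=2$ and $r=\pi_0^*/\pi_1^*\in(0,1]$. Take $P_{01}=p\sim\mathrm{Beta}(\beta,\beta)$ and $P_{10}=rp$. At state $0$, a *softmax affine readout of width $L$* predicts the symbol $1$ with probability
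$$\sum_{g=1}^L\operatorname{softmax}(\ell)_g\,v_g,$$
where the $v_g$ are fixed real numbers and each $\ell_g$ is a real affine function of the transition counts.

**Theorem 3 (Sharp width lower bound).** *Let $\beta>0$. If a softmax affine readout of width $L$ agrees with $f^*$ on the all-zeros histories of lengths $1,\dots,T$, then $L\ge\lceil (T+1)/2\rceil$.*

**Remark.** Theorem 6 of BL gives $L\ge(T+2)/4$ for $\beta=1$ by counting zeros of an exponential polynomial on the all-ones sequence. On the all-zeros sequence the Bayes prediction is simply $\beta/(n_{00}+2\beta)$, which shortens the argument and gains a factor of two. Theorem 5 of BL constructs a readout of width $\lceil(T+1)/2\rceil$ that is exact on all histories of length at most $T$, so this is the minimum width. See Appendix A.4 for the proof.

## 5 STATISTICAL LIMIT BY CONDITIONING

In the switching model, the kernels $P^{(1)},\dots,P^{(K)}\in\mathcal C(\pi^*)$ are known. So is a $K\times K$ stochastic matrix $A$ with positive entries and stationary distribution $w$. Initially $(X_1,Z_1)\sim\pi^*\otimes w$. Given the past, one draws a hidden index $Z_{t+1}\sim A_{Z_t\cdot}$ and then $X_{t+1}\sim P^{(Z_{t+1})}_{X_t\cdot}$. Write
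$$H_{\pi^*}(P)=\sum_i\pi_i^*H(P_{i\cdot}),\qquad H_{\rm within}=\sum_b w_bH_{\pi^*}(P^{(b)}).$$

**Theorem 4 (Residual loss uniform in time).** *Suppose that two of the kernels differ in a row $i$ with $\pi_i^*>0$. Then at every horizon,*
$$\mathcal L(f^*)\ \ge\ \sum_a w_a\,H_{\pi^*}\Big(\sum_bA_{ab}P^{(b)}\Big)\ >\ H_{\rm within}.$$

**Remark.** This implies Theorem 7 of BL without introducing the filter. It is Birch's lower bound specialized to this model, and we claim no new idea for it. Appendix A.5 contains the proof.

## 6 CONCLUSION

Laplacian smoothing reinforces a repetition after seeing it once, so its repetition probability rises between the first and second transitions. A stationary source cannot behave in this way. This proves strict suboptimality for every number of states and every constrained prior, and the same comparison works at higher orders.

**Limitations.** The margin in Proposition 1 is of order $1/T$. It does not recover the $(\log T)/T$ asymptotics that BL derive under regularity conditions. We do not address their conjecture on readouts that also receive the position, or their experiments on trained models.

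## A PROOFS OF THEOREMS AND PROPOSITIONS

### A.0 Preliminary identity

Conditioning each term of the loss on $X_1^t$ gives the standard identity
$$\mathcal L(f)-\mathcal L(f^*)=\frac1T\sum_{t=1}^T\mathbb E\sum_j f_t^*(j\mid X_1^t)\log\frac{f_t^*(j\mid X_1^t)}{f_t(j\mid X_1^t)}=\frac1T\sum_{t=1}^T\mathbb E\,D_{\rm KL}(f_t^*\,\|\,f_t).\tag{1}$$
Gibbs' inequality states that $D_{\rm KL}(M\|Q)\ge0$, with equality only if $M=Q$ (Cover & Thomas, 2006). Hence the gap is nonnegative. If it is zero, then $f$ gives the true conditional distribution of the next symbol after every positive-probability history of length at most $T$.

### A.1 Proof of Theorem 1

Given $P$, both $X_1$ and $X_2$ have distribution $\pi^*$. Therefore
$$\mathbb P(X_2=X_1)=\mathbb E\sum_i\pi_i^*P_{ii}=\mathbb P(X_3=X_2).\tag{2}$$
Suppose that the gap is zero. By (1), the first two predictions of add-$\beta$ are the true conditional distributions. The first is uniform, so $\mathbb P(X_2=X_1)=1/n$. The second gives the symbol $X_2$ probability $1/n$ if $X_2\ne X_1$, and probability $\frac{1+\beta}{1+n\beta}>\frac1n$ if $X_2=X_1$. Hence
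$$\mathbb P(X_3=X_2)=\Big(1-\frac1n\Big)\frac1n+\frac1n\cdot\frac{1+\beta}{1+n\beta}>\frac1n=\mathbb P(X_2=X_1),$$
contradicting (2). □

### A.2 Proof of Proposition 1

Let $M$ be the true law of $X_1^{k+2}$. Let $Q$ be the law obtained by drawing $X_1^k$ from its true distribution and the next two symbols from add-$\beta$. By the chain rule, $D_{\rm KL}(M\|Q)$ is the sum of the expected divergences at the first two predictions. As in (1), it follows that
$$T\big(\mathcal L(f_\beta)-\mathcal L(f^*)\big)\ge D_{\rm KL}(M\|Q).$$

Put $h=\mathbf 1\{X_{k+2}=X_{k+1}\}-\mathbf 1\{X_{k+1}=X_k\}$. Stationarity gives $\mathbb E_Mh=0$.

Under $Q$, the symbol $X_{k+1}$ is uniform and independent of $X_1^k$. The next prediction is also uniform unless the context $X_2^{k+1}$ equals $X_1^k$. That event is $\{X_1=\dots=X_{k+1}\}$ and has $Q$-probability $\sigma/n$. On it, a repetition has probability $(1+\beta)/(1+n\beta)$. Since $|h|\le1$,
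$$\|M-Q\|_1\ \ge\ \mathbb E_Qh-\mathbb E_Mh=\frac\sigma n\Big(\frac{1+\beta}{1+n\beta}-\frac1n\Big)=\frac{\sigma(n-1)}{n^2(1+n\beta)}.$$
Pinsker's inequality, $D_{\rm KL}(M\|Q)\ge\frac12\|M-Q\|_1^2$ (Cover & Thomas, 2006), completes the proof. □

### A.3 Proof of Theorem 2

Suppose that $f\in\mathcal F_1$ has zero gap. The history $(i)$ and the histories $(u,i)$ with $u\ne i$ all end at $i$ with no counts in row $i$. After each of them, $f$ assigns the same probability $c$ to the symbol $i$. By (1),
$$c=\mathbb E[P_{ii}],\qquad \mathbb P(X_1\ne i,\ X_2=X_3=i)=c\,\mathbb P(X_1\ne i,\ X_2=i).$$
Stationarity gives $\mathbb P(X_1\ne i,X_2=i\mid P)=\pi_i^*-\pi_i^*P_{ii}$. Substituting and dividing by $\pi_i^*$ yields
$$\mathbb E[(1-P_{ii})P_{ii}]=\mathbb E[P_{ii}]\,\mathbb E[1-P_{ii}].$$
This says that $\operatorname{Var}(P_{ii})=0$, a contradiction.

For the last assertion, $P_{ii}$ equals $1$ at the identity kernel. It equals $\pi_i^*$ at the kernel with all rows $\pi^*$, and $0<\pi_i^*<1$ by (A1). Thus $P_{ii}$ is a nonconstant affine function on $\mathcal C(\pi^*)$. Its level sets have prior probability zero under (A2), so its variance is positive. □

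### A.4 Proof of Theorem 3

After $m+1$ zeros, the posterior of $p$ is $\mathrm{Beta}(\beta,\beta+m)$, with mean $\beta/(m+2\beta)$. On these histories $e^{\ell_g}=d_g\lambda_g^m$ for constants $d_g,\lambda_g>0$. We may assume that the $\lambda_g$ are distinct. Indeed, terms with equal $\lambda_g$ can be merged by adding their $d_g$ and taking the $d_g$-weighted mean of their $v_g$, which only decreases $L$. Agreement with $f^*$ means
$$\sum_{g=1}^L d_g\big(mv_g+\beta(2v_g-1)\big)\lambda_g^m=0,\qquad m=0,\dots,T-1.$$
Suppose that $T\ge2L$. Taking linear combinations gives, for every polynomial $R$ of degree at most $2L-1$,
$$\sum_{g=1}^L d_g\big(v_g\lambda_gR'(\lambda_g)+\beta(2v_g-1)R(\lambda_g)\big)=0.$$
Let $S(z)=\prod_{g=2}^L(z-\lambda_g)^2$, so that $S(\lambda_1)>0$. The choice $R(z)=(z-\lambda_1)S(z)$ gives $d_1v_1\lambda_1S(\lambda_1)=0$, and hence $v_1=0$. The choice $R=S$ then gives $-\beta d_1S(\lambda_1)=0$, which is impossible. Therefore $T\le2L-1$. □

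### A.5 Proof of Theorem 4

The law $\pi^*\otimes w$ is invariant for the Markov chain $(X_t,Z_t)$, because
$$\sum_{i,a}\pi_i^*w_aA_{ab}P^{(b)}_{ij}=\pi_j^*w_b.$$
The loss of $f^*$ at step $t$ is $H(X_{t+1}\mid X_1^t)$. Conditioning does not increase entropy, and entropy is strictly concave. Hence
$$H(X_{t+1}\mid X_1^t)\ge H(X_{t+1}\mid X_1^t,Z_t)=\sum_aw_aH_{\pi^*}\Big(\sum_bA_{ab}P^{(b)}\Big)>\sum_{a,b}w_aA_{ab}H_{\pi^*}(P^{(b)})=H_{\rm within}.$$
The second inequality is strict because every $A_{ab}$ is positive and two kernels differ in a row of positive weight. Averaging over $t$ gives the claim. □
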